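# Learning from Label Proportions Without Knowing How the Bags Were Formed

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a classifier for individual instances must be trained from bags that reveal only their class counts. Existing guarantees assume that bags are formed at random, or from the labels, or from the features, and each assumption leads to a different method. We let every bag have its own arbitrary distribution and show that one quantity governs the problem: the *synergy* $S$, the information about an instance's bag that is carried only by its features and label together. Given $n$ bags of size $k$ and $2^d$ candidate predictors, one of them the true posterior, maximizing the likelihood of the counts gives excess risk $O(\sqrt{d/n+kS})$. The constant does not depend on the number of classes, and the learner knows nothing about the bagging. Synergy vanishes in all three standard models, in every multi-stage combination of them, and in every noiseless problem. We extend the bound to misspecified predictors and prove a matching minimax lower bound. In particular, synergy of order $1/k$ can make learning impossible however many bags are observed.

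## 1 Introduction

In *learning from label proportions* (LLP), training instances arrive in bags, and the only supervision is the number of instances of each class in each bag. The goal is to classify single instances. Bags may be electoral precincts, advertising campaigns, or tissue samples. The learner seldom controls how they were formed, and often does not know.

The theory of LLP has developed under three separate models.

- **Random bags** are independent of the data. Debiased losses are then consistent and achieve sharp rates [1, 7, 8, 14].
- Under **label shift**, bags share their class-conditional distributions. Scott and Zhang [20] and Zhang, Wang and Scott [23] reduce this case to learning with label noise; see also [19]. The multiclass theory of [23] divides the bags into groups, each with linearly independent proportions whose convex hull contains the class prior in its interior. Its authors identify the difficulty of verifying their assumption as a limitation.
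- Under **covariate shift**, bags share their posterior. Ma et al. [15] study feature-dependent bags and leave consistency of their classifier open.

Methods do not transfer between the models. Proportion matching can fail under label shift [20]. The label noise reduction can fail under covariate shift (Section 2.2). Debiased losses for random bags fall to chance accuracy on clustered bags in the experiments of [15]. Real bags, moreover, may depend on both features and labels.

This paper determines how well one can learn when each bag is sampled from an arbitrary distribution. We define the synergy $S$ of the bagging mechanism and prove that one estimator, given $n$ bags of size $k$ and a finite class $\mathcal F$ containing the posterior, satisfies

$$\text{expected excess 0-1 risk}\;\lesssim\;\sqrt{\frac{\log|\mathcal F|}{n}+kS}\,.$$

Neither term can be improved. There is no condition on the label proportions, the class prior, the noise level, or the number of classes. To our knowledge this is the first instance-level guarantee for arbitrary bag distributions without a purity assumption, and the first method shown to be consistent in all three models.

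The estimator maximizes the probability of the observed counts, computed as if the predictor generated each label independently. Under label shift this likelihood is badly misspecified, since it ignores the bag's own prior. We show that the misspecification does no harm whenever the probability of joining a bag factors into a feature term and a label term. Synergy measures the distance from such a factorization.

**Additional related work:** The count likelihood is a known objective [13, 21]. Kobayashi et al. [13] study its Fisher consistency when it is correctly specified. Yu et al. [22] allow bag-specific distributions but need nearly pure bags. Franco et al. [9] classify LLP problems by their dependence structure, and McCartan and Kuriwaki [17] give identifying assumptions for ecological inference.

We borrow several ideas. Ignorable observation mechanisms appear in work on coarse data [10] and case-control sampling [18]. The factorization for multi-stage mechanisms is the rectangle property of communication protocols [4]. On finite spaces, $S$ is the complementary information of Bertschinger et al. [5], whose convex program is studied in [16]. The proof of Theorem 6 uses the penalized likelihood argument of [2, 3]. Lemma 12 uses a centered statistic like that of [1]. Rates uniform in the batch size are also known for identically distributed broken samples [6].

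**Contributions and Outline:** Section 2 defines synergy and identifies mechanisms for which it vanishes. Section 3 gives an excess risk bound for the count loss under every mechanism. Section 4 gives the finite-sample bound, universal consistency, and the matching lower bound. Section 5 treats computation and gives an inexpensive loss that is calibrated under both label shift and covariate shift. Proofs are in the appendix.

## 2 Bagging Mechanisms and the Count Loss

### 2.1 Probabilistic Model for LLP

Let $\mathcal X$ be a measurable space and $\mathcal Y=\{1,\dots,C\}$. A *population* is a distribution $\mathbf P$ of a triple $(X,Y,B)$, where $B\in\{1,\dots,n\}$ is a bag index. Let $w_b=\mathbf P(B=b)>0$, let $D_b$ be the law of $(X,Y)$ given $B=b$, and let $P$ be the law of $(X,Y)$. The *posterior* and the *bagging mechanism* are

$$\eta_y(x)=\mathbf P(Y=y\mid X=x),\qquad \kappa_b(x,y)=\mathbf P(B=b\mid X=x,Y=y).$$

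**Definition 1.** An **LLP sample** with $m$ instances is generated as follows. The bag sizes are either *fixed*, $k_b=mw_b$, or *random*, $(k_b)\sim\mathrm{Multinomial}(m,w)$. Given the sizes, the bags are independent, and bag $b$ consists of $k_b$ independent draws $(X_{bj},Y_{bj})$ from $D_b$. For each bag the learner sees the features and the vector $N_b$ of class counts. We write $k=\max\{1,\,m\max_bw_b\}$.

Random sizes arise when $m$ independent examples are routed to bags by $\kappa$. With fixed sizes, $k$ is the size of the largest bag, and any distributions $D_1,\dots,D_n$ and any sizes are allowed. The target $P$ is then their size-weighted mixture.

Some assumption on sampling within bags is unavoidable. If every bag consists of the same two points, carrying one label of each of two classes, the labels cannot be identified.

A predictor is a measurable map $f$ from $\mathcal X$ to the probability simplex. Let $\mathcal E(f)$ be the 0-1 risk of $\arg\max_y f_y$ under $P$ minus the Bayes risk. Define

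$$\Delta(f)=\mathbb E\|f(X)-\eta(X)\|_1^2,\qquad K(f)=\mathbb E\log\frac{\eta_Y(X)}{f_Y(X)}.$$

The usual plug-in inequality gives $\mathcal E(f)\le\mathbb E\|f(X)-\eta(X)\|_1\le\sqrt{\Delta(f)}$.

### 2.2 Synergy

**Definition 2.** Measurable functions $u_b:\mathcal X\to[0,\infty)$ and $v_b:\mathcal Y\to[0,\infty)$ are **admissible** if $\sum_bu_b(x)v_b(y)\le1$ for all $x,y$. The **synergy** of $\mathbf P$ is

$$S=\inf_{(u,v)\text{ admissible}}S(u,v),\qquad S(u,v)=\mathbb E\log\frac{\kappa_B(X,Y)}{u_B(X)v_B(Y)}.$$

The mechanism is **rectangular** if, for some admissible pair, $\kappa_b(X,Y)=u_b(X)v_b(Y)$ almost surely for all $b$.

Below, $I$ denotes mutual information.

**Proposition 3.**

(a) *$0\le S\le\min\{I(B;X\mid Y),\,I(B;Y\mid X)\}$, and rectangular mechanisms have $S=0$.*

(b) *Suppose $B$ is the record of a finite sequence of randomized decisions. Each decision may use the earlier decisions and one of $X$ and $Y$, with the earlier decisions determining which. Then the mechanism is rectangular.*

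(c) *If $\mathcal X$ is finite, then $S=I_{\mathbf P}(B;X,Y)-\min_{\mathbf P'}I_{\mathbf P'}(B;X,Y)$, where $\mathbf P'$ ranges over populations with the same $(X,B)$ and $(Y,B)$ marginals as $\mathbf P$. Every minimizer has zero synergy.*

By (a), $S=0$ for random bags, label shift, and covariate shift. It is also zero for *every* mechanism when $Y$ is a function of $X$.

Part (b) gives mechanisms outside all of these cases. For example, one may split users by region, distribute each region over batches at label-dependent rates that vary by region, and then split each batch by device.

Part (c) shows that zero synergy puts no restriction on the bags' feature distributions and label proportions. Every such collection is explained by some population with $S=0$. This is false for label shift and for covariate shift.

The label noise reduction does not cover all of these populations. Let $\mathcal X=\{1,2,3,4\}$, with class 1 on $\{1,3\}$ and class 2 on $\{2,4\}$. Pair bags with feature distribution $(0.6,0.4,0,0)$ with bags with feature distribution $(0,0,0.4,0.6)$. Then $S=0$, and the convex hull condition of [23] holds. But points 1 and 2 always receive the same noisy label, as do points 3 and 4. The minimizer of the forward-corrected risk therefore has error $0.4$, while the Bayes error is zero.

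### 2.3 The Count Loss

**Definition 4.** For features $x_1,\dots,x_\ell$ and a count vector $N$, let

$$\Lambda_f(N\mid x_1,\dots,x_\ell)=\sum_{y\in\mathcal Y^\ell\text{ with counts }N}\ \prod_{j=1}^\ell f_{y_j}(x_j).$$

The **empirical count risk** and the **count risk** are

$$\hat L(f)=-\frac1m\sum_{b=1}^n\log\Lambda_f(N_b\mid X_{b1},\dots,X_{bk_b}),\qquad L(f)=\mathbb E\hat L(f).$$

## 3 Calibration Analysis for the Count Loss

Our first result converts excess count risk into excess 0-1 risk. Throughout, $c_0=3000$; we have not optimized this constant.

**Theorem 5.** *For every population and every predictor $f$,*

$$\mathcal E(f)^2\le\Delta(f)\le c_0\,k\,\big(L(f)-L(\eta)+S\big).$$

Thus $\eta$ is the almost surely unique minimizer of $L$ whenever $S=0$. For equal sizes, $kL$ is the average loss per bag, so on that scale the calibration constant is absolute. The corresponding bound for forward correction [23] contains the norm of an inverse transition matrix, which blows up as the bag proportions approach one another.

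The proof compares $\mathbf P$ with the measure $P_X(dx)f_y(x)u_b(x)v_b(y)$. The product of the factors $v_b(y_j)$ over a bag depends only on the counts. The unknown $u$ and $v$ therefore enter the likelihood as a multiplier that does not involve $f$. Admissibility keeps the total mass of this likelihood at most one, although the mass for a single bag may be far larger. It remains to show that the observed data separate the comparison measure from $\mathbf P$ whenever $f$ is far from $\eta$.

## 4 Learning with an Unknown Mechanism

### 4.1 Generalization Error Bound

Let $\mathcal F$ be a countable class of predictors, with weights $\pi(f)>0$ summing to at most one. Let $\hat f\in\mathcal F$ minimize

$$\hat L(f)+\frac2m\log\frac1{\pi(f)}\tag{1}$$

to within an additive error $\xi\ge0$. Define

$$r_m=\inf_{f\in\mathcal F}\Big\{K(f)+\frac2m\log\frac1{\pi(f)}\Big\}.$$

This is the standard error bound for penalized likelihood with $m$ fully labeled examples [3].

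**Theorem 6.** *For every population, with fixed or random sizes,*

$$\mathbb E\,\Delta(\hat f)\le c_0\,k\,(r_m+S+\xi).$$

*If the mechanism is rectangular and $\eta\in\mathcal F$, then with probability at least $1-\delta$,*

$$\Delta(\hat f)\le c_0\,k\Big(\frac2m\log\frac1{\delta\,\pi(\eta)}+\xi\Big).$$

For a finite class with uniform weights, $\hat f$ is the plain maximum likelihood estimator. Taking $m=nk$ gives the bound in the introduction.

Suppose instead that $f_\theta$ is the softmax of logits that are $M$-Lipschitz in $\theta\in[-1,1]^d$, in supremum norms. Neural networks with bounded weights and inputs and Lipschitz activations are an example. A grid of spacing $1/(Mm)$ changes log probabilities by at most $2/m$. With $n$ bags of size $k$, minimizing over the grid gives

$$\mathbb E\,\Delta(\hat f)\lesssim\frac{d\log(Mm+2)}n+k\Big(\inf_\theta K(f_\theta)+S\Big).$$

**Corollary 7.** *Let $\mathcal X$ be a Euclidean space. There is a single choice of $(\mathcal F,\pi)$ with the following property. For every $P$ and every sequence of populations with marginal $P$, if $m\to\infty$, $k$ stays bounded, and $S+\xi\to0$, then $\mathbb E\,\mathcal E(\hat f)\to0$.*

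Under label shift with well-spread proportions, the same estimator does better.

**Proposition 8.** *Suppose $\kappa_b(x,y)=T_{by}$ for a column-stochastic $n\times C$ matrix $T$. Suppose $\|Tz\|_1\ge\lambda\|z\|_1$ whenever the entries of $z$ sum to zero, where $\lambda>0$. Then $\mathbb E\,\Delta(\hat f)\le4(r_m+\xi)/\lambda^2$.*

The factor $k$ has disappeared. For one group of $C$ bags, with sizes proportional to the noisy prior of [23], $T$ is their transition matrix and we may take $\lambda=1/\|T^{-1}\|_1$. The count loss thus gains from diverse proportions without grouping the bags, weighting them, or estimating $T$.

### 4.2 Lower Bounds

A learner here is any randomized map from LLP samples to classifiers. It may know $\mathcal F$. We write $\mathcal E$ for the excess risk of its output.

**Theorem 9.** *There is an absolute constant $c>0$ such that the following hold for $C=2$ and any $n\ge1$ bags of fixed size $k\ge2$.*

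(a) *For each integer $d\ge1$, there is a class $\mathcal F$ with $|\mathcal F|\le2^d$ such that every learner has $\mathbb E\,\mathcal E\ge c\min\{1,\sqrt{d/n}\}$ on some population with $S=0$ and $\eta\in\mathcal F$.*

(b) *For each $s\ge0$, there is a class $\mathcal F$ of two predictors on a two-point feature space such that every learner has $\mathbb E\,\mathcal E\ge c\min\{1,\sqrt{ks}\}$ on some population with $S+\min_{\mathcal F}K\le s$.*

Part (b) holds for every $n$, in a problem with only four classifiers. Its proof constructs a distribution over bags that has small synergy and a definite correlation between $X$ and $Y$, yet whose observed law is *exactly* unchanged when all labels are flipped.

**Corollary 10.** *Given $\mathcal F$, consider the minimax expected excess risk over populations with $n$ bags of fixed size $k\ge2$ and $S+\min_{\mathcal F}K\le s$. Its supremum over feature spaces, numbers of classes, and classes with $|\mathcal F|\le2^d$ is, up to absolute constants,*

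$$\min\Big\{1,\sqrt{d/n+ks}\Big\}.$$

This follows directly from Theorems 6 and 9. In the worst case, therefore, accurate learning is possible exactly when $d/n$ and $ks$ are both small.

## 5 Algorithms

### 5.1 Evaluating the Count Loss

The likelihood $\Lambda_f(N\mid x)$ is the coefficient of $\prod_yz_y^{N_y}$ in $\prod_j\sum_yf_y(x_j)z_y$. Dynamic programming computes it in $O(C\prod_y(N_y+1))$ operations, which is polynomial for fixed $C$.

For general $C$, it equals $\mathrm{per}(A)/\prod_yN_y!$, where $A$ has $N_y$ copies of the column $(f_y(x_j))_j$. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme [11]. Relative error $O(1/n)$ in each bag contributes $\xi=O(1/m)$, which does not change our rates. Hence (1) can be evaluated to the required accuracy in randomized polynomial time for any number of classes.

### 5.2 Variance-Normalized Proportion Matching

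Approximating permanents is slow in practice. For a smaller family of mechanisms, which still includes all three standard models, a Gaussian analogue of the count loss is also calibrated.

Let $e_Y$ be the one-hot label, and assume $\sigma=\mathbb Ee_Y$ has positive entries. Regard all matrices as operators on the zero-sum subspace of $\mathbb R^C$. For a predictor with $\mathbb Ef(X)=\sigma$, put

$$W_f=\mathrm{Cov}(e_Y)-\mathrm{Cov}(f(X)),\qquad z_b=N_b-\sum_jf(X_{bj}).$$

When $W_f\succ0$, define

$$L_{\mathrm G}(f)=\frac1m\sum_b\mathbb E\big[z_b^\top W_f^{-1}z_b\big]+\log\det W_f.$$

**Proposition 11.** *Assume fixed sizes and $W_\eta\succ0$. Suppose each $\kappa_b$ depends on $x$ alone or on $y$ alone, where the choice may vary with $b$. Then every $f$ as above satisfies $\Delta(f)\le L_{\mathrm G}(f)-L_{\mathrm G}(\eta)$.*

The matrix $W_f$ involves only the class prior and the feature distribution. An empirical version of $L_{\mathrm G}$ can therefore be computed from LLP data, in $O(mC^2+C^3)$ operations. We prove calibration for this loss but no finite-sample rate.

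## 6 Conclusions and Future Work

One estimator handles random bags, label shift, covariate shift, and their multi-stage combinations. Its error under any other mechanism is controlled by the synergy, and this dependence is minimax optimal.

The results have limitations. Instances must be independent given their bag. The approximation error is multiplied by $k$, which methods designed for random bags avoid [1]. Evaluating (1) in polynomial time does not make it easy to minimize over a rich class, and we report no experiments. A natural next step is a loss as cheap as $L_{\mathrm G}$ that has the guarantee of Theorem 6.

## A Proofs for Section 2

*Proof of Proposition 3.* (a) Jensen's inequality gives $S(u,v)\ge-\log\mathbb E\sum_bu_b(X)v_b(Y)\ge0$. A rectangular factorization attains zero. The choice $u_b=1$, $v_b(y)=\mathbf P(B=b\mid Y=y)$ gives $I(B;X\mid Y)$, and the symmetric choice gives $I(B;Y\mid X)$.

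(b) The probability of a fixed record $b$ is the product of the conditional probabilities of its decisions. Collect the factors that use $x$ in $u_b(x)$ and the others in $v_b(y)$.

(c) Let $\mathcal P$ be the compact convex set of populations with the given marginals, and let $H$ denote entropy. The quantity

$$J=\inf_{(u,v)}\mathbb E[-\log u_B(X)-\log v_B(Y)]=S+H(B\mid X,Y)$$

is the same for all members of $\mathcal P$. By (a), $J\ge\max_{\mathcal P}H_{\mathbf P'}(B\mid X,Y)$.

For the converse, let $\kappa'$ range over strictly positive mechanisms. Sion's minimax theorem gives

$$\max_{\mathcal P}H_{\mathbf P'}(B\mid X,Y)=\inf_{\kappa'}\max_{\mathcal P}\mathbb E_{\mathbf P'}[-\log\kappa'_B(X,Y)].$$

By linear programming duality, the inner maximum equals $\mathbb E[s_B(X)+t_B(Y)]$ for some $s,t$ with $s_b(x)+t_b(y)\ge-\log\kappa'_b(x,y)$. The pair $(e^{-s},e^{-t})$ is admissible, so this value is at least $J$. Hence $J=\max_{\mathcal P}H_{\mathbf P'}(B\mid X,Y)$. Both claims follow, because $H(B)$ is constant on $\mathcal P$. ∎

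## B Proofs for Section 3

We write $\mu g$ or $\mu(g)$ for $\int g\,d\mu$. For a distribution $D$ on $\mathcal X\times\mathcal Y$, let $D^{[\ell]}$ be the law of the features and class counts of $\ell$ independent draws. The affinity of two finite measures is $\mathrm{Aff}(p,q)=\int\sqrt{pq}$. For probability measures, the Hellinger distance $H$ is defined by $H^2=\int(\sqrt p-\sqrt q)^2=2-2\,\mathrm{Aff}(p,q)$.

### B.1 A Single Bag

**Lemma 12.** *Let $D,Q$ be distributions on $\mathcal X\times\mathcal Y$, let $\ell\ge1$, and let $H$ be the Hellinger distance between $D^{[\ell]}$ and $Q^{[\ell]}$. Suppose $|\varphi(x,y)|\le h(x)$ with $h$ bounded, and put $V=(Dh^2+Qh^2)/2$. Then*

$$|D\varphi-Q\varphi|\le34\,H\sqrt V.$$

*Proof.* We always have $|D\varphi-Q\varphi|\le2\sqrt V$, so assume $H^2\le1/2$.

For a bounded statistic $Z$ of the observed bag, Cauchy–Schwarz gives $(\mathbb E_DZ-\mathbb E_QZ)^2\le2H^2(\mathbb E_DZ^2+\mathbb E_QZ^2)$. Centering $Z$ at the midpoint of its two means and rearranging gives

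$$(\mathbb E_DZ-\mathbb E_QZ)^2\le4H^2(\mathrm{Var}_DZ+\mathrm{Var}_QZ).\tag{2}$$

Write the $X$-marginals of $D$ and $Q$ as $\mu\pm\alpha$, and their $Y$-marginals as $\nu\pm\beta$. The sums $\sum_ig(X_i)$ and $\sum_ig(Y_i)$ are observable. Applying (2) to them shows that, for all bounded $g$,

$$\ell\,\alpha(g)^2\le2H^2\mu(g^2)\le\mu(g^2),\qquad\ell\,\beta(g)^2\le2H^2\nu(g^2)\le\nu(g^2).\tag{3}$$

Let $\varphi_1(x)=\nu\varphi(x,\cdot)$ and $\varphi_2(y)=\mu\varphi(\cdot,y)$. Define the doubly centered function

$$\psi=\varphi-\varphi_1-\varphi_2+(\mu\otimes\nu)\varphi.$$

Double centering is an orthogonal projection, so $(\mu\otimes\nu)\psi^2\le V$. Also $|\psi|\le2h+2\sqrt V$.

The statistic $Z=\ell^{-1}\sum_{i,j}\psi(X_i,Y_j)$ is observable. Its means are

$$\mathbb E_DZ=D\psi+(\ell-1)(\alpha\otimes\beta)\psi,\qquad\mathbb E_QZ=Q\psi+(\ell-1)(\alpha\otimes\beta)\psi,$$

and their difference is $D\psi-Q\psi$.

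To bound the variance under $D$, put $g_1(x)=\beta\psi(x,\cdot)$ and $g_2(y)=\alpha\psi(\cdot,y)$. Let $\psi^\circ$ be the double centering of $\psi$, equivalently of $\varphi$, under the product of the marginals of $D$. Up to an additive constant,

$$Z=\frac1\ell\sum_i\psi(X_i,Y_i)+\frac1\ell\sum_{i\ne j}\psi^\circ(X_i,Y_j)+\frac{\ell-1}\ell\sum_ig_1(X_i)+\frac{\ell-1}\ell\sum_ig_2(Y_i).$$

The marginals of $D$ are at most $2\mu$ and $2\nu$. We bound the standard deviation of each term.

- The first is at most $(D\psi^2)^{1/2}\le(2\sqrt2+2)\sqrt V$.
- In the second, summands with different unordered pairs $\{i,j\}$ are orthogonal, and each has second moment at most $2V$. Its standard deviation is at most $2\sqrt V$.
- By (3), $\ell\mu(g_1^2)$ and $\ell\nu(g_2^2)$ are at most $(\mu\otimes\nu)\psi^2\le V$. The last two terms therefore have standard deviation at most $\sqrt{2V}$ each.

The total is less than $10\sqrt V$, and the same holds under $Q$. By (2), $|D\psi-Q\psi|\le20\sqrt2\,H\sqrt V$. Finally,

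$$D\varphi-Q\varphi=D\psi-Q\psi+2\alpha(\varphi_1)+2\beta(\varphi_2).$$

By (3), the last two terms total at most $4\sqrt2\,H\sqrt V$ in absolute value. The claim follows from $24\sqrt2<34$. ∎

### B.2 The Comparison Likelihood

Fix an admissible pair with $S(u,v)<\infty$. For a predictor $f$, define

$$\mathbf Q^f(dx,y,b)=P_X(dx)\,f_y(x)\,u_b(x)\,v_b(y).$$

Let $q_b$ be its mass on index $b$, so that $\sum_bq_b\le1$. Let $Q_b$ be the corresponding conditional distribution, chosen arbitrarily if $q_b=0$.

As a reference measure for the observed sample, use the law of the sizes, $P_X$ for each feature vector, and counting measure for the counts. Let $p$ be the true density of the sample, and define

$$p_f=e^{-m\hat L(f)}\prod_b\Big[w_b^{-k_b}\prod_ju_b(X_{bj})\prod_yv_b(y)^{N_{by}}\Big].\tag{4}$$

The product does not depend on $f$, and it is almost surely positive. Summing over the labelings with given counts shows that, conditionally on the sizes, $p_f$ is the density of

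$$\bigotimes_b\,(q_b/w_b)^{k_b}\,Q_b^{[k_b]}.\tag{5}$$

For any numbers $a_b\ge0$,

$$\mathbb E\prod_ba_b^{k_b}\le\Big(\sum_bw_ba_b\Big)^m.\tag{6}$$

This is an equality for random sizes, and it is the weighted AM–GM inequality for fixed sizes. In particular $\int p_f\le1$. By (5), data processing, and $\mathbb Ek_b=mw_b$,

$$\mathrm{KL}(p\|p_f)\le m\,\mathrm{KL}(\mathbf P\|\mathbf Q^f)=m\big(K(f)+S(u,v)\big).\tag{7}$$

Put $R(f)=-\log\mathrm{Aff}(p,p_f)$.

**Lemma 13.** *For every predictor, $\Delta(f)\le2c_0\,kR(f)/m$.*

*Proof.* Write $R=R(f)$, $\mathbf Q=\mathbf Q^f$, and $\varepsilon^2=\Delta(f)$. Set

$$h(x)=\|f(x)-\eta(x)\|_1,\qquad\varphi(x,y)=h(x)\,\mathrm{sign}(\eta_y(x)-f_y(x)).$$

Then $\mathbf Ph^2=\varepsilon^2$ and $\mathbf Qh^2\le\varepsilon^2$. Let

$$V_b=\frac{D_bh^2+Q_bh^2}2,\qquad\delta_b=\frac{(D_b\varphi-Q_b\varphi)^2}{2\cdot34^2\,V_b}\le0.002,$$

with $\delta_b=0$ if $V_b=0$. Lemma 12 gives $\mathrm{Aff}(D_b^{[\ell]},Q_b^{[\ell]})\le e^{-\delta_b}$ for all $\ell\ge1$. By (5),

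$$e^{-R}\le\mathbb E\prod_b(q_b/w_b)^{k_b/2}\,e^{-\delta_b\mathbb 1\{k_b\ge1\}}.\tag{8}$$

*Step 1: the masses.* Dropping the exponentials in (8) and using (6) gives $R/m\ge1-\sum_b\sqrt{w_bq_b}$. Equivalently,

$$\sum_b(\sqrt{w_b}-\sqrt{q_b})^2+\Big(1-\sum_bq_b\Big)\le\frac{2R}m.\tag{9}$$

*Step 2: the conditional distributions.* We claim that

$$\sum_bw_b\delta_b\le2kR/m.\tag{10}$$

For fixed sizes, (6) and (8) give $R\ge\sum_b\delta_b$, and $w_b\le k/m$.

For random sizes, Cauchy–Schwarz and (6) give $e^{-2R}\le\mathbb E\prod_be^{-2\delta_b\mathbb 1\{k_b\ge1\}}$. Multinomial counts are negatively associated [12]. Hence the expectation of a product of nonnegative nonincreasing functions of separate counts is at most the product of their expectations. Since $1-e^{-2\delta_b}\ge1.9\,\delta_b$ and $\Pr(k_b\ge1)\ge0.6\min\{1,mw_b\}$,

$$2R\ge\sum_b\delta_b\min\{1,mw_b\}\ge\frac mk\sum_bw_b\delta_b.$$

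*Step 3: the posterior.* Let $z(x,y)=\sum_bu_b(x)v_b(y)\le1$. By the choice of $\varphi$,

$$\varepsilon^2=\mathbf P\varphi-\mathbf Q\varphi-\int\sum_y\varphi\,f_y\,(1-z)\,dP_X.$$

The measure $f_y(1-z)\,dP_X$ has mass $1-\sum_bq_b$. By Cauchy–Schwarz and (9), the integral is at most $\varepsilon\sqrt{2R/m}$ in absolute value.

With $o_b=\min\{w_b,q_b\}$,

$$\mathbf P\varphi-\mathbf Q\varphi=\sum_bo_b(D_b\varphi-Q_b\varphi)+\sum_b(w_b-o_b)D_b\varphi-\sum_b(q_b-o_b)Q_b\varphi.$$

Since $\sum_bo_bV_b\le\varepsilon^2$, Cauchy–Schwarz and (10) bound the first sum by

$$34\Big(2\sum_bw_b\delta_b\Big)^{1/2}\varepsilon\le68\,\varepsilon\sqrt{kR/m}.$$

Next, $w_b-o_b\le2\sqrt{w_b}\,|\sqrt{w_b}-\sqrt{q_b}|$. By Cauchy–Schwarz and (9), the second sum is at most $2\varepsilon\sqrt{2R/m}$ in absolute value. The same bound holds for the third.

Altogether $\varepsilon\le(68+5\sqrt2)\sqrt{kR/m}$, and $(68+5\sqrt2)^2<6000$. ∎

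### B.3 Proof of Theorem 5

By (4), Jensen's inequality, and (7),

$$m\big(L(f)-L(\eta)\big)=\mathrm{KL}(p\|p_f)-\mathrm{KL}(p\|p_\eta)\ge2R(f)-mS(u,v).$$

The subtracted terms are finite, since $0\le L(\eta)\le\log C$ and $0\le\mathrm{KL}(p\|p_\eta)\le mS(u,v)$. Apply Lemma 13 and take the infimum over $(u,v)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 6

Fix $(u,v)$ as in Section B.2 and $f\in\mathcal F$ with $K(f)<\infty$. Then $p_f>0$ almost surely. By (4), the same holds for $p_{\hat f}$. Since $\mathcal F$ is countable, $R(\hat f)<\infty$ almost surely. The variable

$$\Xi=\sum_{g\in\mathcal F:\,R(g)<\infty}\pi(g)\,e^{R(g)}\sqrt{p_g/p}$$

has expectation at most one. Keeping only the term $g=\hat f$, and then using (1) and (4), gives

$$2R(\hat f)\le2\log\Xi+\log\frac p{p_{\hat f}}+2\log\frac1{\pi(\hat f)}\le2\log\Xi+\log\frac p{p_f}+2\log\frac1{\pi(f)}+m\xi.\tag{11}$$

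Take expectations, use $\mathbb E\log\Xi\le0$ and (7), and minimize over $f$:

$$2\,\mathbb ER(\hat f)\le m\big(r_m+S(u,v)+\xi\big).\tag{12}$$

Lemma 13 and the infimum over $(u,v)$ give the first claim.

For a rectangular mechanism, choose $(u,v)$ to factor $\kappa$, so that $p_\eta=p$. The second claim follows from Lemma 13, (11) with $f=\eta$, and $\Pr(\Xi>1/\delta)\le\delta$. ∎

### C.2 Proofs of Corollary 7 and Proposition 8

*Proof of Corollary 7.* Take increasing finite algebras $\mathcal G_j$ that generate the Borel sets. Let $\mathcal F$ consist of the predictors with positive rational values that are measurable for some $\mathcal G_j$. Give this countable class any positive weights summing to one.

Martingale convergence shows that the conditional entropy of $Y$ given $\mathcal G_j$ tends to its conditional entropy given $X$. Hence $\inf_{\mathcal F}K=0$ and $r_m\to0$. Apply Theorem 6. ∎

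*Proof of Proposition 8.* Take $u_b=1$ and $v_b(y)=T_{by}$. Discarding the counts can only increase affinity, so (5) and (6) give

$$e^{-R(f)}\le\Big(\mathbb E_X\,\mathrm{Aff}\big(Tf(X),T\eta(X)\big)\Big)^m.$$

Probability vectors satisfy $\|a-a'\|_1^2\le8(1-\mathrm{Aff}(a,a'))$. Therefore

$$\lambda^2\Delta(f)\le\mathbb E\|T(f(X)-\eta(X))\|_1^2\le8R(f)/m.$$

Apply (12) with $S(u,v)=0$. ∎

### C.3 Proof of Theorem 9(a)

Labels are now $\pm1$. We may assume $d\le n$. Divide the bags into $d$ nonempty groups of at most $2n/d$ bags each. Let $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$ and $\rho^2=d/(20n)$.

For $\theta\in\{\pm1\}^d$, an instance in group $i$ has features $(i,x)$ with $x$ uniform, and has label $y$ with probability $(1+\theta_i\rho xy)/2$. This is covariate shift, so $S=0$. Let $\mathcal F$ consist of these $2^d$ posteriors.

Compare a bag in group $i$ with a bag of independent uniform signs. The likelihood ratio of the full bag is $\prod_j(1+\theta_i\rho x_jy_j)$. Averaging over permutations of the labels gives the likelihood ratio of the observed bag:

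$$\sum_{j=0}^k(\theta_i\rho)^j\,E_j(x)E_j(y)\Big/\binom kj,$$

where $E_j$ is the $j$th elementary symmetric polynomial. Under uniform signs the $E_j$ are orthogonal, with second moments $\binom kj$. The second moment of the ratio is therefore $\sum_j\rho^{2j}\le(1-\rho^2)^{-1}$.

For a whole group, the $\chi^2$ divergence from uniform signs is at most $(1-\rho^2)^{-2n/d}-1<1/4$. Hence the two values of $\theta_i$ give laws within total variation $1/2$.

Under a uniform $\theta$, every learner thus disagrees with the Bayes label $\theta_ix$ at each point with probability at least $1/4$. Such a disagreement has conditional excess risk $\rho$. The expected excess risk is at least $\rho/4$. ∎

### C.4 Proof of Theorem 9(b)

Let $\mathcal X=\mathcal Y=\{\pm1\}$. A *type* $(a_1,a_2,r)$ denotes the distribution

$$D(x,y)=\tfrac14\big[(1+a_1x)(1+a_2y)+rxy\big].$$

It has $\mathbb EX=a_1$, $\mathbb EY=a_2$, and $\mathrm{Cov}(X,Y)=r$. We will cancel covariance within bags against a much smaller covariance between bags.

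**Lemma 14.** *There are absolute constants $\rho_0,c_1,C_1>0$ with the following property. For every $k\ge2$ and $0<\rho\le\rho_0$, there is a distribution $\Pi$ on types in $[-\frac1{20},\frac1{20}]^2\times\{0,\rho\}$ such that:*

1. *The mixture $\int D^{[k]}\,d\Pi$ is unchanged by flipping all labels.*
2. *$\mathbb Ea_1=\mathbb Ea_2=0$, $\;\mathbb Ea_1a_2=-\mathbb Er/k$, and $\Pi(r=0)\le100^{-k}$.*
3. *$\mathbb Ea_1^2\ge c_1/k$, and $\mathbb Ea_i^4\le C_1/k^2$ for $i=1,2$.*

*Proof.* The generating polynomial of a bag is

$$\Gamma(t_1,t_2)=\mathbb E\prod_{j=1}^k(1+t_1X_j)(1+t_2Y_j).$$

The polynomials $(1+t)^i(1-t)^{k-i}$, $0\le i\le k$, are linearly independent. So $\Gamma$ determines the joint law of the feature count and the label count. By exchangeability, it determines the observed law.

It suffices to make $\Gamma$ even in each variable. This gives property 1. It also gives the three identities in property 2, because the coefficients of $t_i$ and of $t_1t_2$ are $k\mathbb Ea_i$ and $k^2\mathbb Ea_1a_2+k\mathbb Er$.

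A type has generating polynomial

$$g_r(a)=\big((1+a_1t_1)(1+a_2t_2)+rt_1t_2\big)^k.$$

Let $\|\cdot\|$ be the sum of the absolute values of a polynomial's coefficients. This norm is submultiplicative. Fix a small absolute constant $\epsilon$, and put $\tau^2=\epsilon/k$ and $\rho_0=\epsilon^2$.

*Step 1: covariance within a bag as a differential operator.* Let $\partial=\partial_{a_1}\partial_{a_2}$. For $0\le j\le k$,

$$\partial^jg_0=\Big(\frac{k!}{(k-j)!}\Big)^2(t_1t_2)^j\big((1+a_1t_1)(1+a_2t_2)\big)^{k-j},$$

and higher derivatives vanish. Let $G\sim\mathrm{Gamma}(k+1,1)$, so that $\mathbb EG^{-j}=(k-j)!/k!$ for $j\le k$. The binomial theorem gives

$$g_\rho=\sum_{j=0}^k\frac{\mathbb E(\rho/G)^j}{j!}\,\partial^jg_0=\mathbb E\,e^{(\rho/G)\partial}g_0.$$

Let $U=(\rho/G)\mathbb 1\{G\ge\epsilon k\}$, which lies in $[0,\tau^2]$. Put $\omega(a)=((1+|a_1|)(1+|a_2|))^k$. Since $\mathbb E[G^{-j};G<\epsilon k]\le(\epsilon k)^{k-j}/k!$,

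$$\big\|g_\rho(a)-\mathbb E\,e^{U\partial}g_0(a)\big\|\le\omega(a)\sum_j\binom kj\rho^j\frac{(\epsilon k)^{k-j}}{(k-j)!}\le\omega(a)(2e\epsilon)^k.\tag{13}$$

The last step uses $k^i/i!\le e^k$ and $\rho\le\epsilon$.

*Step 2: cancellation.* For $|x|\le\tau^2$, let $\gamma_x$ be the centered Gaussian on $\mathbb R^2$ with variances $\tau^2$ and covariance $x$. Comparing moment generating functions shows that $\int F\,d\gamma_x=\int e^{x\partial}F\,d\gamma_0$ for every polynomial $F$.

Take an independent copy $U'$ of $U$, and draw $a\sim\gamma_{-U'}$. Then

$$\Gamma_0:=\mathbb E\,e^{U\partial}g_0(a)=\sum_j\frac{\mathbb E(U-U')^j}{j!}\int\partial^jg_0\,d\gamma_0.$$

The odd terms vanish because $U-U'$ is symmetric. The even terms are even in each $t_i$. So $\Gamma_0$ is even in each variable.

*Step 3: truncation.* Let $\tilde a=a$ if $a\in[-\frac1{20},\frac1{20}]^2$, and let $\tilde a=0$ otherwise. Each $a_i$ is $N(0,\tau^2)$, so

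$$\Pr(\tilde a\ne a)\le4e^{-k/(800\epsilon)},\qquad\mathbb E\,\omega(a)^2\le2e^{8\epsilon k}\le4^k.$$

Also $\|g_\rho(a)\|\le2^k\omega(a)$. By (13) and Cauchy–Schwarz, $\mathbb Eg_\rho(\tilde a)=\Gamma_0+\Gamma_1$, where

$$\|\Gamma_1\|\le(4e\epsilon)^k+4^{k+1}e^{-k/(1600\epsilon)}.$$

*Step 4: exact correction.* Take $k+1$ equally spaced nodes $x_i$ spanning $[-\frac1{20},\frac1{20}]$, with Lagrange polynomials $L_i$. The spacing is $1/(10k)$, so

$$\sum_i\|L_i\|\le\sum_i\frac{(21/20)^k(10k)^k}{i!\,(k-i)!}\le(21e)^k\le60^k.$$

Compare coefficients of $x^j$ in the identity $(1+xt)^k=\sum_iL_i(x)(1+x_it)^k$. This expresses $t^j$ as a combination of the $(1+x_it)^k$ with total absolute weight at most $60^k$.

Doing so in both variables gives a signed measure $\nu$ on the square with $\int g_0\,d\nu=-\Gamma_1$ and total variation at most $3600^k\|\Gamma_1\|$.

Let $\nu^*$ be the sum of the four images of $|\nu|$ under $(a_1,a_2)\mapsto(\pm a_1,\pm a_2)$. Then $\nu+\nu^*$ is nonnegative. Its mass is at most $5\cdot3600^k\|\Gamma_1\|$, which is at most $100^{-k}$ for all $k\ge2$ once $\epsilon$ is small enough.

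Add the law of $(\tilde a,\rho)$ to the measure $\nu+\nu^*$ placed at $r=0$, and normalize the sum to obtain $\Pi$. Its generating polynomial is proportional to $\Gamma_0+\int g_0\,d\nu^*$, which is even in each variable.

Property 3 follows from $\mathbb E\tilde a_1^2\ge\tau^2/2$, $\mathbb E\tilde a_i^4\le3\tau^4$, and the bound on the added mass. ∎

*Proof of Theorem 9(b).* All implied constants are absolute. Let $\rho=\min\{\rho_1,\sqrt{ks/C_2}\}$, where $\rho_1\le\rho_0$ is small and $C_2$ is large. Let $C_3$ be a large constant. If $n\rho^2<C_3$, part (a) with $d=1$ already gives a lower bound of order $\rho$. So assume $n\rho^2\ge C_3$.

Draw $n$ types independently from $\Pi$, and denote averages over them by bars. Call the list *good* if

$$|\bar a_i|\le\frac\rho{20\sqrt k},\qquad|\overline{a_1a_2}|\le\frac{1.05\rho}k,\qquad\overline{a_1^2}\ge\frac{c_1}{2k},\qquad\overline{a_i^2}\le\frac{2\sqrt{C_1}}k,$$

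and at most a fraction $1/(20k)$ of the types have $r=0$. By Chebyshev's inequality, each displayed condition fails with probability $O(1/(n\rho^2))$. By Markov's inequality, the last fails with probability at most $20k\cdot100^{-k}\le0.004$. The list is therefore good with probability at least $3/4$.

A list defines a population with $w_b=1/n$. We establish two facts about good lists.

*The identity classifier is best by a margin.* We have $\mathbb EXY=\overline{a_1a_2}+\bar r\ge\rho(1-1.1/k)\ge0.45\rho$, and $|\mathbb EY|\le0.05\rho$. Thus, for both values of $x$,

$$P(x,x)-P(x,-x)=\tfrac12(\mathbb EXY+x\,\mathbb EY)\ge\rho/5.$$

Every classifier other than $x\mapsto x$ has excess risk at least $\rho/5$.

*The synergy is small.* Let $\mathcal F=\{f^+,f^-\}$, where $f^\pm_y(x)=(1\pm\rho xy)/2$. Put

$$\alpha_b=a_{1b}-\bar a_1,\qquad\beta_b=a_{2b}-\bar a_2-\zeta\alpha_b,\qquad\zeta=\overline{\alpha a_2}\big/\overline{\alpha^2}.$$

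Goodness gives $\zeta=O(\rho)$, so $|\alpha_b|,|\beta_b|\le1/4$ when $\rho_1$ is small. The averages of $\alpha$, $\beta$ and $\alpha\beta$ vanish. Hence $u_b(x)=(1+\alpha_bx)/n$ and $v_b(y)=1+\beta_by$ satisfy $\sum_bu_b(x)v_b(y)=1$.

Let $M_b(x,y)=\frac14(1+\rho xy)(1+\alpha_bx)(1+\beta_by)$. Its entries are at least $1/10$, and the average mass of the $M_b$ is one. Replacing $P_X$ by the uniform distribution in $\mathbf Q^{f^+}$ can only increase $\mathrm{KL}(\mathbf P\|\mathbf Q^{f^+})$. Using $\log t\le t-1$,

$$S+K(f^+)\le\frac1n\sum_{b,x,y}D_b\log\frac{D_b}{M_b}\le\frac{10}n\sum_{b,x,y}(D_b-M_b)^2.$$

Expanding the products gives

$$|D_b-M_b|=O\big(|\bar a_1|+|\bar a_2|+\rho(|a_{1b}|+|a_{2b}|)+|r_b-\rho|\big).$$

For a good list the mean square is $O(\rho^2/k)$. Thus $S+K(f^+)\le s$ when $C_2$ is large enough.

Now consider two experiments. The first draws a list and samples its bags. The second does the same and flips all labels. In the second experiment, the two facts hold with $x\mapsto-x$ and $f^-$.

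By Lemma 14, the learner's output has the same law in both experiments. With probability at least $1/2$ it differs from $x\mapsto x$, or with probability at least $1/2$ it differs from $x\mapsto-x$. In the corresponding experiment, the list is good and the output is wrong with probability at least $1/4$. Some good list therefore gives expected excess risk at least $\rho/20$. ∎

## D Proof for Section 5

*Proof of Proposition 11.* Let $\Sigma=\mathbb E(f-\eta)(f-\eta)^\top$ and $\mu_b(f)=D_b(e_Y-f(X))$. We have $\mathbb E(e_Y-f)(e_Y-f)^\top=W_\eta+\Sigma$. Independence within bags therefore gives

$$L_{\mathrm G}(f)=\Big[\mathrm{tr}(W_f^{-1}W_\eta)+\log\det W_f\Big]+\mathrm{tr}(W_f^{-1}\Sigma)+\sum_bw_b(k_b-1)\,\mu_b(f)^\top W_f^{-1}\mu_b(f).$$

The bracket is minimized when $W_f=W_\eta$.

The middle term vanishes at $f=\eta$. In general it is at least $\Delta(f)$. Indeed $W_f\preceq\mathrm{Cov}(e_Y)$, so every zero-sum vector $z$ satisfies

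$$z^\top W_f^{-1}z\ge\sum_yz_y^2/\sigma_y\ge\|z\|_1^2.$$

It remains to show that each summand of the last term is minimized at $\eta$. If $\kappa_b$ depends only on $x$, then $\mu_b(\eta)=0$.

If $\kappa_b$ depends only on $y$, then $dD_b/dP=1+a^\top(e_y-\sigma)$ for some zero-sum vector $a$. Hence $\mu_b(f)=(\mathrm{Cov}(e_Y)-\mathrm{Cov}(f,\eta))\,a$, and in particular $\mu_b(\eta)=W_\eta a$. Completing the square gives

$$\mu_b(f)^\top W_f^{-1}\mu_b(f)\ge2a^\top\mu_b(f)-a^\top W_fa=a^\top(W_\eta+\Sigma)a\ge\mu_b(\eta)^\top W_\eta^{-1}\mu_b(\eta).\qquad∎$$
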